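# Necessary conditions for bilevel dynamic optimization problems with bang-bang, singular or chattering responses under a generalized Legendre–Clebsch condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider bilevel problems in which the leader chooses a vector in $\mathbb R^n$ and the follower solves a possibly nonconvex optimal control problem. The necessary conditions of Ye (1995) can be satisfied by a trivial multiplier that ignores the leader's cost. We prove conditions that exclude this multiplier. We assume convex extended velocity sets and a normal lower-level problem. Near the reference extremals, the Hamiltonian must be a smooth function plus the absolute values of commuting switching functions, and a strengthened generalized Legendre–Clebsch condition of some finite order must hold at their multiple zeros. Then either the follower's extremal has a conjugate field, or a multiplier rule holds with one Jacobi field and at most $n+1$ other optimal extremals. We do not assume partial calmness, a unique response or a finite switching structure. An example with chattering shows that the multiplier need not be a measure.

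## 1. Introduction

A leader announces a vector $z\in Z\subset\mathbb R^n$. A follower, whose state is $x(t)\in\mathbb R^d$, responds by solving

$$
P_2(z)\qquad
\begin{aligned}
\min\ &J_2(z,u)=\int_{t_0}^{t_1}G(t,x(t),z,u(t))\,dt+g(x(t_1)),\\
\text{s.t. }&\dot x=\phi(t,x,z,u),\quad u(t)\in U(t)\ \text{ a.e.},\quad x(t_0)=x_0,\quad x(t_1)\in C_1 .
\end{aligned}
$$

Ties are resolved in favor of the leader, whose problem is

$$
P_1\qquad \min\ J_1(z,u)=\int_{t_0}^{t_1}F(t,x(t),z,u(t))\,dt+f(x(t_1))
$$

over all *admissible strategies*, that is, all $z\in Z$ and all solutions $u$ of $P_2(z)$. An admissible strategy $(\bar z,\bar u)$ with trajectory $\bar x$ is *locally optimal* if it minimizes $J_1$ among those with $|z-\bar z|$ and $\|x-\bar x\|_\infty$ small.

Ye [19] replaced the follower's problem by the constraint $J_2\le V(z)$, where $V$ is the value function of $P_2$. Her main result [19, Thm. 4.4] is a maximum principle for the cost $\lambda J_1+rJ_2$. Its transversality condition in $z$ contains a convex combination of multipliers of the follower's optimal trajectories. If $\lambda=0$, $r=1$ and the combination uses only $\bar x$, these conditions reduce to the follower's own maximum principle. They therefore do not separate optimal strategies from admissible ones. This difficulty is known, and the usual remedy is to assume partial calmness [20], [21].

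Conditions with an additional adjoint system are available for convex lower-level control problems, typically with a quadratic control cost [7], [11], [13], [23]. For nonconvex problems in finite dimensions, Mirrlees [14] combined the follower's first-order condition with comparisons against distant solutions; see [4], [18], [22] for later work. These results do not cover a nonconvex follower whose bounded control enters linearly, as it does in the fishery model of [19]. Such a control may jump, follow singular arcs, or switch infinitely often.

Our purpose is to treat such followers. The main result, Theorem 4.2, replaces the comparison of $\bar x$ with itself by a Jacobi field. It requires more than [19] does:

- the convexity assumption (A4) below includes $F$;
- the follower's problem must be normal, in the sense of (A5) in §2;
- the extremals over $\bar x$ must be regular, in the sense of (R1)–(R3) in §3.

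Under these assumptions, if the follower's optimal extremal is unique and has no conjugate field, we obtain $\lambda=1$. If the resulting multiplier is also unique, our condition is exactly Fermat's rule for the leader's reduced cost.

The main step is a compactness theorem for differences of extremals. The closest earlier results are the stability theorems of Felgenhauer [8], [9] and Poggiolini and Stefani [15], which assume a bang-bang or bang-singular-bang structure, and the theory of Jacobi fields of Agrachev and Beschastnyi [1]. We use Goh's transformation [10] and the associated norm [3], the order of a singular problem [12], and the variation formula for flows [2].

The following assumptions hold throughout.

**(A1)** $Z$ and $C_1$ are closed, and $f$ and $g$ are locally Lipschitz.

**(A2)** $U$ is measurable and has nonempty compact values in a Euclidean space.

**(A3)** $\Psi=(\phi,G,F)$ is differentiable in $(x,z)$. Both $\Psi$ and $D_{(x,z)}\Psi$ are measurable in $t$ and continuous in $(x,z,u)$. For $u\in U(t)$ and $(x,z)$ in a bounded set, they are bounded by an integrable function of $t$. For $u\in U(t)$ and $z$ in a bounded set, so is $|\phi|/(1+|x|)$.

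**(A4)** The sets $\Psi(t,x,z,U(t))+\{0\}\times\mathbb R^2_+$ are convex.

Assumption (A4) holds, for instance, if $U(t)$ is convex and $\Psi$ is affine in $u$. It does not make $P_2(z)$ a convex problem.

Section 2 collects background material. Section 3 studies the sensitivity of extremals, and §4 derives the necessary conditions. Section 5 weakens the regularity assumption and gives an example.

## 2. Nonsmooth analysis background

We write $\partial$ for the limiting subdifferential, $N_C$ for the limiting normal cone, and $\partial^c$ for Clarke's generalized gradient or Jacobian.

For $\varepsilon\ge0$, let $V_\varepsilon(z)$ be the infimum of $J_2+\varepsilon J_1$ over the admissible pairs of $P_2(z)$, so that $V_0=V$. Put

$$
H(t,x,z,p,\varepsilon;\alpha)=\max_{u\in U(t)}\{p\cdot\phi-\alpha(G+\varepsilon F)\}.
$$

An *extremal of index* $\alpha\ge 0$ is an absolutely continuous function $X=(x,z,p,q,\varepsilon)$, with $z$ and $\varepsilon\ge0$ constant, such that

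$$
(-\dot p,-\dot q,\dot x)\in\partial^c_{(x,z,p)}H(t,x,z,p,\varepsilon;\alpha)\quad\text{a.e.},\tag{1}
$$

$$
x(t_0)=x_0,\quad x(t_1)\in C_1,\quad q(t_1)=0,\quad -p(t_1)\in(\alpha\partial g+\alpha\varepsilon\partial f+N_{C_1})(x(t_1)).\tag{2}
$$

It is *nontrivial* if $\alpha+\|p\|_\infty>0$. When no index is shown, in an extremal or in $H$, the index is $1$.

**Proposition 2.1.**

(a) *If $\psi$ is Lipschitz near $z$, then $\partial(-\psi)(z)\subset-\operatorname{co}\partial\psi(z)$. A lower semicontinuous $\psi$ that is finite at $\bar z$ is Lipschitz near $\bar z$ if its proximal subgradients stay bounded as $(z,\psi(z))\to(\bar z,\psi(\bar z))$.*

(b) *Let $z_\nu\to z$ and let $(x_\nu,u_\nu)$ be admissible for $P_2(z_\nu)$. Along a subsequence, $x_\nu\to x$ uniformly, where $(x,u)$ is an admissible pair for $P_2(z)$ with $J_i(z,u)\le\liminf J_i(z_\nu,u_\nu)$ for $i=1,2$.*

(c) *A uniformly bounded sequence of extremals with indices $\alpha_\nu\to\alpha$ has a subsequence that converges uniformly to an extremal of index $\alpha$.*

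(d) *Let $Z'$ be closed and let $\ell$ be Lipschitz near $z$. Suppose that $(z,x,u)$ locally minimizes $\ell+J_2+\varepsilon J_1$ over parameters in $Z'$ and their admissible pairs. Then there is a nontrivial extremal $(x,z,p,q,\varepsilon)$ of index $\alpha\in\{0,1\}$ with $q(t_0)\in\alpha\partial\ell(z)+N_{Z'}(z)$.*

These facts are standard. For (a), see [16, Chaps. 8, 9]. Part (b) follows from (A4), [5, Thm. 3.1.7] and Filippov's lemma. By [5, Thm. 2.8.2], the right side of (1) is the convex hull of the gradients of $p\cdot\phi-\alpha(G+\varepsilon F)$ at the maximizers $u$. It is thus upper semicontinuous in $(x,z,p,\varepsilon,\alpha)$, and [5, Thm. 3.1.7] gives (c). Part (d) is the maximum principle [17, Thm. 6.2.1] with $z$ as a constant state.

Fix $\bar z$ with $V(\bar z)<\infty$, and let $Y$ be the set of optimal trajectories of $P_2(\bar z)$. Let $\mathcal E(z,\varepsilon)$ be the set of extremals with parameters $(z,\varepsilon)$ whose state is optimal for $V_\varepsilon(z)$. Put $\mathcal E=\mathcal E(\bar z,0)$. Our normality assumption is the following.

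**(A5)** No nontrivial extremal of index $0$ has $z=\bar z$ and $x\in Y$.

By Gronwall's lemma, (A5) holds if $C_1=\mathbb R^d$. The next result is a variant of the sensitivity theorems in [6] and [19].

**Proposition 2.2.** *Assume* (A5).

(a) *Let $X_\nu$ be nontrivial extremals of indices $\alpha_\nu\in\{0,1\}$, with $(z_\nu,\varepsilon_\nu)\to(\bar z,0)$ and $x_\nu\to x\in Y$ uniformly. Then $\alpha_\nu=1$ for large $\nu$, and a subsequence converges uniformly to a member of $\mathcal E$.*

(b) *There is a ball about $\bar z$ on which, for all small $\varepsilon\ge0$, $V_\varepsilon$ is Lipschitz and*

$$
\partial V_\varepsilon(z)\subset\{-q(t_0):X\in\mathcal E(z,\varepsilon)\}.\tag{3}
$$

*If $X_\nu\in\mathcal E(z_\nu,\varepsilon_\nu)$ and $(z_\nu,\varepsilon_\nu)\to(\bar z,0)$, then a subsequence converges uniformly to a member of $\mathcal E$.*

*Proof.* (a) Divide $(\alpha_\nu,p_\nu,q_\nu)$ by $\alpha_\nu+\|p_\nu\|_\infty$. The resulting extremals are uniformly bounded. By Proposition 2.1(c) and (A5), their indices cannot accumulate at $0$. Both assertions follow.

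(b) By Proposition 2.1(b), $V_\varepsilon$ is lower semicontinuous and is attained when finite. Let $\vartheta$ be a proximal subgradient of $V_\varepsilon$ at $z$. Apply Proposition 2.1(d) with $Z'=\mathbb R^n$ and $\ell(z')=-\vartheta\cdot z'+M|z'-z|^2$, with $M$ large. This gives a nontrivial extremal over an optimal trajectory, with $q(t_0)=-\alpha\vartheta$.

If $\varepsilon=0$ and $(z,V(z))\to(\bar z,V(\bar z))$, these trajectories accumulate only in $Y$. By (a), $\vartheta$ stays bounded, so $V$ is Lipschitz near $\bar z$.

Since $J_1$ is bounded for bounded $z$, it follows that the optimal trajectories for $V_\varepsilon(z)$ accumulate only in $Y$ as $(z,\varepsilon)\to(\bar z,0)$. By (a), for $(z,\varepsilon)$ near $(\bar z,0)$ the extremals just obtained have index $1$ and are uniformly bounded. This bounds the proximal subgradients of $V_\varepsilon$ on a fixed ball, and Proposition 2.1(b), (c) gives (3). The last assertion also follows from (a). ∎

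## 3. Sensitivity of the lower-level extremals

Let $\Pi$ be the constant skew matrix with $\Pi\nabla\psi=(\psi_p,\psi_q,-\psi_x,-\psi_z,0)$, where $\nabla=\nabla_X$. The Poisson bracket is $\{\psi,\chi\}=\nabla\psi^\top\Pi\nabla\chi$. For a vector function, $\nabla\psi$ has the gradients of the components as its columns, so brackets are matrices.

We call $\bar X\in\mathcal E$ *regular of order $k\ge1$* if the following hold.

**(R1)** The functions $f,g$ are $C^2$ near $\bar x(t_1)$. There are $C^\infty$ functions $h$ and $\sigma=(\sigma_1,\dots,\sigma_m)$ of $(t,x,z,p,\varepsilon)$, defined near the graph of $\bar X$, such that for $\varepsilon\ge0$

$$
H=h+|\sigma_1|+\dots+|\sigma_m|.
$$

**(R2)** Put $\sigma^{[0]}=\sigma$ and $\sigma^{[a+1]}=\partial_t\sigma^{[a]}+\{\sigma^{[a]},h\}$. Then $\{\sigma^{[a]},\sigma^{[b]}\}\equiv0$ for $0\le a,b<k$.

**(R3)** Put $\bar\sigma(t)=\sigma(t,\bar X(t))$ and $R(t)=\{\sigma^{[k]},\sigma^{[k-1]}\}(t,\bar X(t))$. For every $t$, the principal submatrix of $R(t)$ with indices in

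$$
K(t)=\{j:\bar\sigma_j(t)=\dot{\bar\sigma}_j(t)=0\}
$$

is positive definite.

If the data are smooth and affine in $u\in[-1,1]^m$, then (R1) holds, with $\sigma_j$ the coefficient of $u_j$ in $p\cdot\phi-G-\varepsilon F$. Condition (R2) is automatic when $m=k=1$. Otherwise it restricts $F$ as well as $\phi$ and $G$. Condition (R3) is the strengthened generalized Legendre–Clebsch condition, imposed only at multiple zeros.

By measurable selection, every extremal near $\bar X$ solves

$$
\dot X=\Pi\nabla h(t,X)+\Pi\nabla\sigma(t,X)\,\omega,\qquad \omega_j(t)\in\operatorname{Sign}\sigma_j(t,X(t)),\tag{4}
$$

where $\operatorname{Sign}0=[-1,1]$. Along any solution of (4), condition (R2) gives $\frac d{dt}\sigma^{[a]}=\sigma^{[a+1]}$ for $a<k$. Let $\bar\omega$ be the control of $\bar X$ in (4), and define along $\bar X$

$$
A(t)=\Pi\nabla^2(h+\bar\omega(t)\cdot\sigma),\qquad B_a(t)=\Pi\nabla\sigma^{[a]}.
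$$

We need the linear system

$$
\dot W=AW+B_0v,\qquad W(t_0)=W_0,\qquad W_1=W(t_1),\qquad s=\nabla\sigma^\top W\tag{5}
$$

for inputs $v$ in the dual $H^{-k}$ of $H^k((t_0,t_1);\mathbb R^m)$. Each such $v$ has a unique representation

$$
\langle v,\psi\rangle=\sum_{a<k}c_a\cdot\psi^{(a)}(t_1)-\int_{t_0}^{t_1}y\cdot\psi^{(k)}dt,\qquad c_a\in\mathbb R^m,\quad y\in L^2.\tag{6}
$$

We use the norm $\|v\|_{-k}=\sum|c_a|+\|y\|_{L^2}$. If $v$ is integrable, then $c_a=w_a(t_1)$ and $y=w_{k-1}$, where

$$
\dot w_0=v,\qquad \dot w_{a+1}=-w_a,\qquad w_a(t_0)=0.\tag{7}
$$

For general $v$, we define the outputs $W_1$ and $s$ by

$$
\dot{\hat W}=A\hat W-B_ky,\quad \hat W(t_0)=W_0,\quad W_1=\hat W(t_1)+\sum_{a<k}B_a(t_1)c_a,\quad s=\nabla\sigma^\top\hat W.\tag{8}
$$

Lemma 3.2 below shows that $s\in H^k$ and that (8) is the continuous extension of (5).

All neighborhoods of times are relative to $[t_0,t_1]$. A time $\tau$ is *singular for $j$* if $j\in K(\tau)$ and there is no neighborhood of $\tau$ on which $\bar\omega_j=1$ a.e., and none on which $\bar\omega_j=-1$ a.e. Examples are the points of arcs on which $|\bar\omega_j|<1$ and the accumulation points of switchings.

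A pair $(W_0,v)$ is a *Jacobi field* if the following hold.

**(J1)** $v_j$ vanishes near every time at which $\bar\sigma_j\ne0$.

**(J2)** Near every simple zero $\tau$ of $\bar\sigma_j$,

$$
v_j=\theta\,\frac{2s_j(\tau)}{|\dot{\bar\sigma}_j(\tau)|}\,\delta_\tau ,
$$

where $\theta=1$ if $t_0<\tau<t_1$, and $\theta$ is some number in $[0,1]$ otherwise.

**(J3)** $s_j(\tau)=0$ whenever $\tau$ is singular for $j$.

**(J4)** $\langle v,\chi s\rangle\ge0$ for every smooth $\chi\ge0$ on $[t_0,t_1]$.

**Theorem 3.1.** *Let $\bar X$ be regular of order $k$. Let $(X_\nu,\omega_\nu)$ and $(\tilde X_\nu,\tilde\omega_\nu)$ solve* (4), *with $X_\nu,\tilde X_\nu\to\bar X$ uniformly. Put*

$$
D_\nu=|X_\nu(t_0)-\tilde X_\nu(t_0)|+\|\omega_\nu-\tilde\omega_\nu\|_{-k},
$$

*and let $\rho_\nu>0$ satisfy $D_\nu=O(\rho_\nu)$. Then there is a Jacobi field $(W_0,v)$ such that, along a subsequence,*

$$
\frac{X_\nu(t_i)-\tilde X_\nu(t_i)}{\rho_\nu}\to W_i\quad(i=0,1),\qquad
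v_\nu:=\frac{\omega_\nu-\tilde\omega_\nu}{\rho_\nu}\rightharpoonup v\quad\text{in }H^{-k}.
$$

*If $(W_0,v)=0$, then $D_\nu=o(\rho_\nu)$ along this subsequence.*

The last assertion is what will make our multipliers nontrivial. The proof needs the following lemma.

**Lemma 3.2.** *Let $\bar X$ be regular of order $k$.*

(a) *The bracket $\{\sigma^{[a]},\sigma^{[b]}\}$ vanishes if $a+b\le2k-2$. It equals $(-1)^{a-k}\{\sigma^{[k]},\sigma^{[k-1]}\}$ if $a+b=2k-1$.*

(b) *If solutions of* (4) *converge uniformly to $\bar X$, their controls converge weakly\* to $\bar\omega$. In particular, $\bar\omega$ is unique.*

(c) *For integrable $v$, systems* (5) *and* (8) *have the same outputs. For every $v\in H^{-k}$,*

$$
s^{(a)}=(\nabla\sigma^{[a]})^\top\hat W\quad(a<k),\qquad s^{(k)}=(\nabla\sigma^{[k]})^\top\hat W+Ry.\tag{9}
$$

*Proof.* (a) By the Jacobi identity, $\partial_t+\{\cdot,h\}$ is a derivation of the bracket. So if all brackets with $a+b=l-1$ vanish, those with $a+b=l$ agree up to alternating signs. For $l\le2k-2$, one of them vanishes by (R2). Induction on $l$ proves (a).

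(b) Let $\omega$ be a weak\* cluster point. Then $B_0(\omega-\bar\omega)=0$ a.e., and $\omega_j=\bar\omega_j$ a.e. where $\bar\sigma_j\neq0$. There are at most countably many simple zeros, so $(\omega-\bar\omega)(t)$ is supported in $K(t)$ for a.e. $t$. Multiplying by $(\nabla\sigma^{[2k-1]})^\top$ and using (a) gives $R(\omega-\bar\omega)=0$. By (R3), $\omega=\bar\omega$.

(c) For $a<k$, differentiate the identity $\partial_t\sigma^{[a]}+\{\sigma^{[a]},h+\bar\omega\cdot\sigma\}=\sigma^{[a+1]}$ with respect to $X$. Along $\bar X$, this gives

$$
\tfrac d{dt}\nabla\sigma^{[a]}=\nabla\sigma^{[a+1]}-A^\top\nabla\sigma^{[a]},\qquad \dot B_a=AB_a+B_{a+1}.
$$

The first identity and (a) give (9). The second shows that $W=\hat W+\sum_{a<k}B_aw_a$ solves (5), and $\nabla\sigma^\top W=\nabla\sigma^\top\hat W$ by (R2). ∎

*Proof of Theorem 3.1.* Pass to a subsequence along which the initial quotients converge to some $W_0$ and $v_\nu\rightharpoonup v$. In the representation (6), $c_{a,\nu}\to c_a$ and $y_\nu\rightharpoonup y$ in $L^2$. We often omit the index $\nu$.

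*Step 1. A nonlinear Goh transformation.* Define $w_a$ by (7) with input $\omega-\tilde\omega$, so that $w_{k-1}=\rho y_\nu$. By Lemma 3.2(b), $w_a\to0$ uniformly. Put

$$
S(t,X)=\sum_{a<k}w_a(t)\cdot\sigma^{[a]}(t,X).
$$

For fixed $t$, let $\Gamma^\theta$, $0\le\theta\le1$, be the flow of $\Pi\nabla S(t,\cdot)$. For large $\nu$ it is defined near the graph of $\bar X$, and it tends to the identity in $C^1$, uniformly in $t$ and $\theta$. It preserves the bracket. By (R2), it also preserves each $\sigma^{[a]}$ with $a<k$.

Define $\hat X$ by $X=\Gamma^1(\hat X)$. The variation of constants formula gives

$$
(D\Gamma^1)^{-1}\partial_t\Gamma^1=\Pi\nabla\int_0^1(\partial_tS)\circ\Gamma^\theta\,d\theta .
$$

Hence $\hat X$ solves the Hamiltonian system with Hamiltonian

$$
\begin{aligned}
&(h+\omega\cdot\sigma)\circ\Gamma^1-\int_0^1(\partial_tS)\circ\Gamma^\theta d\theta\\
&\qquad=h+\omega\cdot\sigma-\sum_{a<k}\dot w_a\cdot\sigma^{[a]}-\sum_{a<k}w_a\cdot\int_0^1\sigma^{[a+1]}\circ\Gamma^\theta d\theta\\
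&\qquad=h+\tilde\omega\cdot\sigma-w_{k-1}\cdot\int_0^1\sigma^{[k]}\circ\Gamma^\theta d\theta .
\end{aligned}
$$

The first equality uses $h\circ\Gamma^1=h+\int_0^1\{h,S\}\circ\Gamma^\theta d\theta$, and the second uses (7). Thus $\hat W_\nu=(\hat X-\tilde X)/\rho$ satisfies

$$
\dot{\hat W}_\nu=A_\nu\hat W_\nu-(B_k+o(1))y_\nu,\qquad \hat W_\nu(t_0)\to W_0,
$$

where $A_\nu=\Pi\nabla^2(h+\tilde\omega\cdot\sigma)(t,\bar X)+o(1)$ and the terms $o(1)$ are uniform in $t$.

The matrices $A_\nu$ converge weakly\* to $A$. Therefore $\hat W_\nu$ is bounded in $H^1$ and converges uniformly to the solution $\hat W$ of (8). Moreover,

$$
X-\tilde X=\rho\hat W_\nu+\sum_{a<k}(B_a+o(1))w_a,\tag{10}
$$

which gives the asserted convergence at $t_1$.

Put $s_\nu=(\sigma(t,X)-\sigma(t,\tilde X))/\rho$. For $a\le k$, its $a$th derivative is $(\sigma^{[a]}(t,X)-\sigma^{[a]}(t,\tilde X))/\rho$. We have $\sigma^{[a]}(t,X)=\sigma^{[a]}(t,\hat X)$ for $a<k$, while Lemma 3.2(a) gives

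$$
\sigma^{[k]}(t,X)-\sigma^{[k]}(t,\hat X)=(R+o(1))w_{k-1}.
$$

Comparing with (9), we obtain

$$
s_\nu^{(a)}\to s^{(a)}\ \text{ uniformly for }a<k,\qquad
s_\nu^{(k)}=s^{(k)}+R(y_\nu-y)+o(1)\ \text{ in }L^2.\tag{11}
$$

*Step 2. Conditions* (J1) *and* (J2). Fix $j$, and put $\beta(t)=\sigma_j(t,X(t))$ and $\tilde\beta(t)=\sigma_j(t,\tilde X(t))$. Both converge to $\bar\sigma_j$ in $C^1$. Near a time at which $\bar\sigma_j\ne0$, we have $v_{\nu,j}=0$ for large $\nu$. This proves (J1).

Let $\tau$ be a simple zero. Extend $\beta$ and $\tilde\beta$ beyond $[t_0,t_1]$ by their tangent lines. Near $\tau$ they have unique zeros $\tau_\nu$ and $\tilde\tau_\nu$, which tend to $\tau$, and

$$
(\dot{\bar\sigma}_j(\tau)+o(1))(\tilde\tau_\nu-\tau_\nu)=(\beta-\tilde\beta)(\tilde\tau_\nu)=\rho\,(s_j(\tau)+o(1)).
$$

If $\tilde\tau_\nu\notin[t_0,t_1]$, the last equality holds because $\dot\beta-\dot{\tilde\beta}=O(\rho)$ at $t_0$ and $t_1$, by (10).

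Near $\tau$, the function $(\operatorname{sign}\beta-\operatorname{sign}\tilde\beta)/\rho$ has constant sign and is supported between the two zeros. Its integral tends to $2s_j(\tau)/|\dot{\bar\sigma}_j(\tau)|$. Restriction to $[t_0,t_1]$ multiplies this integral by a factor in $[0,1]$, which is eventually $1$ if $\tau$ is interior. This proves (J2). It also shows that $v_{\nu,j}$ is bounded in $L^1$ near $\tau$.

*Step 3. Condition* (J3). Let $\tau$ be singular for $j$, and suppose $s_j(\tau)\ne0$. After exchanging the two sequences if necessary, there are $\mu>0$ and a neighborhood of $\tau$ on which $\beta-\tilde\beta\ge\mu\rho$ for large $\nu$. On this neighborhood, $v_{\nu,j}\ge0$. Fix a smooth $\chi\ge0$ supported in it and equal to $1$ near $\tau$.

Given $\delta>0$, choose an interval $I$ about $\tau$ on which $\chi=1$ and $|\dot\beta|\le\delta$ for large $\nu$. Since $\tau$ is singular, Lemma 3.2(b) shows that $\omega_j\not\equiv1$ and $\tilde\omega_j\not\equiv-1$ on $I$ for large $\nu$. So $\beta\le0$ somewhere in $I$, and $\beta\ge\tilde\beta+\mu\rho\ge\mu\rho$ somewhere else in $I$.

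The set $\{t\in I:0<\beta<\mu\rho\}$ therefore has measure at least $\mu\rho/\delta$. On it, $\tilde\beta<0<\beta$, so $v_{\nu,j}=2/\rho$. Hence $\langle v_j,\chi\rangle\ge2\mu/\delta$ for every $\delta>0$, which is impossible.

*Step 4. Condition* (J4) *and nontriviality.* Fix $\tau$. By (R3) and Step 2, there are $\mu>0$ and an interval $I$ about $\tau$ with two properties:

- the $K(\tau)$-submatrix of $R$ is at least $\mu$ times the identity on $I$;
- $v_{\nu,j}$ is bounded in $L^1(I)$ for $j\notin K(\tau)$.

Since $y_\nu^{(k)}=\pm v_\nu$, the components $y_{\nu,j}$ with $j\notin K(\tau)$ are bounded in $W^{k,1}(I)$. They therefore converge strongly in $L^2(I)$.

Let $\chi\ge0$ be smooth and supported in $I$. Monotonicity of $\operatorname{Sign}$ gives $v_\nu\cdot s_\nu\ge0$ a.e. By (6), (11) and $y_\nu\rightharpoonup y$,

$$
0\le\langle v_\nu,\chi s_\nu\rangle=\langle v,\chi s\rangle-\int\chi\,(y_\nu-y)\cdot R(y_\nu-y)\,dt+o(1).\tag{12}
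$$

Consequently,

$$
\langle v,\chi s\rangle\ge\mu\limsup_\nu\int\chi|y_\nu-y|^2dt .
$$

A finite partition of unity gives (J4). If $(W_0,v)=0$, it also gives $y_\nu\to0$ in $L^2$, and hence $D_\nu=o(\rho_\nu)$. ∎

We now add boundary conditions. The $z$- and $\varepsilon$-components in (8) are constant, so we may write

$$
W_i=(\xi_i,\zeta,\pi_i,\eta_i,\lambda),\qquad i=0,1.
$$

Below, derivatives of $f$ and $g$ are taken at $\bar x(t_1)$. Let $\mathcal T$ be the paratingent cone to the graph of $N_{C_1}$ at $(\bar x(t_1),-\bar p(t_1)-\nabla g)$. It consists of the limits of $(e_\nu-\tilde e_\nu)/\rho_\nu$, where $\rho_\nu>0$ and $e_\nu,\tilde e_\nu$ tend to that point within the graph. For $C_1=\mathbb R^d$, it is $\mathbb R^d\times\{0\}$.

Let $\mathcal J(\lambda)$ be the set of Jacobi fields with $\varepsilon$-component $\lambda$ such that

$$
\xi_0=0,\qquad\zeta=0,\qquad\eta_1=0,\qquad(\xi_1,\,-\pi_1-\nabla^2g\,\xi_1-\lambda\nabla f)\in\mathcal T.\tag{13}
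$$

A nonzero member of $\mathcal J(0)$ is called a *conjugate field*.

**Corollary 3.3.** *Let $\bar X$ be regular and have no conjugate field. Let $X_\nu,\tilde X_\nu\to\bar X$ be extremals with parameters $(z_\nu,\varepsilon_\nu)$ and $(z_\nu,0)$, respectively.*

(a) *If all $\varepsilon_\nu=0$, then $X_\nu=\tilde X_\nu$ for large $\nu$.*

(b) *If all $\varepsilon_\nu>0$, then $D_\nu=O(\varepsilon_\nu)$, and a subsequence of $(q_\nu(t_0)-\tilde q_\nu(t_0))/\varepsilon_\nu$ converges to the component $\eta_0$ of a member of $\mathcal J(1)$.*

*Proof.* By (2), every field that Theorem 3.1 produces from these sequences satisfies (13), with $\lambda=\lim\varepsilon_\nu/\rho_\nu$. If $D_\nu>0$ and $\varepsilon_\nu/D_\nu\to0$ along a subsequence, the choice $\rho_\nu=D_\nu$ gives a conjugate field. Hence $D_\nu\le C\varepsilon_\nu$ for large $\nu$.

This proves (a), because the initial point and the control determine a solution of (4). For (b), take $\rho_\nu=\varepsilon_\nu$. ∎

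## 4. Necessary conditions for optimality

We begin with an approximate condition that needs no regularity. It comes from the familiar penalization of the constraint $J_2\le V$; compare [18] and [21] in finite dimensions.

**Theorem 4.1.** *Assume* (A1)–(A5). *Let $(\bar z,\bar u)$ be locally optimal, and let its trajectory $\bar x$ be isolated in $Y$. For all small $\varepsilon>0$, there are an extremal $X_\varepsilon=(x_\varepsilon,z_\varepsilon,p_\varepsilon,q_\varepsilon,\varepsilon)$, extremals $X^0_\varepsilon,\dots,X^n_\varepsilon\in\mathcal E(z_\varepsilon,0)$, and weights $\theta^i_\varepsilon\ge0$ with sum $1$, such that*

$$
q_\varepsilon(t_0)-\sum_{i=0}^n\theta^i_\varepsilon q^i_\varepsilon(t_0)-2\varepsilon(z_\varepsilon-\bar z)\in N_Z(z_\varepsilon).\tag{14}
$$

*Moreover, $(x_\varepsilon,z_\varepsilon)\to(\bar x,\bar z)$ as $\varepsilon\downarrow0$.*

*Proof.* Choose a small closed neighborhood of $(\bar x,\bar z)$ on which $(\bar z,\bar u)$ is optimal and $V$ is Lipschitz, and which excludes all other members of $Y$. Within it, minimize

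$$
J_2(z,u)-V(z)+\varepsilon\big(J_1(z,u)+|z-\bar z|^2\big)
$$

over $z\in Z$ and the admissible pairs of $P_2(z)$. A minimizer $(z_\varepsilon,x_\varepsilon,u_\varepsilon)$ exists by Proposition 2.1(b). Comparison with $(\bar z,\bar u)$ gives

$$
J_1(z_\varepsilon,u_\varepsilon)+|z_\varepsilon-\bar z|^2\le J_1(\bar z,\bar u),\qquad 0\le J_2(z_\varepsilon,u_\varepsilon)-V(z_\varepsilon)=O(\varepsilon).
$$

Any limit $(z,x,u)$ given by Proposition 2.1(b) is therefore an admissible strategy with $J_1(z,u)+|z-\bar z|^2\le J_1(\bar z,\bar u)$. Local optimality forces $z=\bar z$. Then $x\in Y$, so $x=\bar x$.

The neighborhood constraint is thus inactive for small $\varepsilon$. Apply Proposition 2.1(d) with $Z'=Z$ and $\ell=-V+\varepsilon|\cdot-\bar z|^2$. The index is $1$ by Proposition 2.2(a). Now (14) follows from Proposition 2.1(a), inclusion (3) and Carathéodory's theorem. ∎

Theorems 3.1 and 4.1 together give our main result.

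**Theorem 4.2.** *Assume* (A1)–(A5). *Let $(\bar z,\bar u)$ be locally optimal for $P_1$, with trajectory $\bar x$. Suppose that every member of $\mathcal E$ with state $\bar x$ is regular of some order. Then one of these extremals, $\bar X$, satisfies at least one of the following.*

(a) *$\bar X$ has a conjugate field.*

(b) *There are $\lambda\ge0$, a Jacobi field in $\mathcal J(\lambda)$, an integer $0\le l\le n+1$, numbers $r_1,\dots,r_l\ge0$, and extremals $X^1,\dots,X^l\in\mathcal E$, all different from $\bar X$, such that*

$$
\lambda+\sum_{i=1}^lr_i=1,\qquad
\eta_0+\sum_{i=1}^lr_i\big(\bar q(t_0)-q^i(t_0)\big)\in N_Z(\bar z).\tag{15}
$$

*Proof.* Suppose first that $x_\nu\to\bar x$ for some $x_\nu\in Y\setminus\{\bar x\}$. Apply Proposition 2.1(d) with $Z'=\{\bar z\}$, and then Proposition 2.2(a). A subsequence of extremals over the $x_\nu$ converges to some $\bar X\in\mathcal E$ with state $\bar x$. Corollary 3.3(a), with $\tilde X_\nu=\bar X$, shows that $\bar X$ has a conjugate field.

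Otherwise, apply Theorem 4.1 along a sequence $\varepsilon\downarrow0$. By Proposition 2.2, we may assume that $X_\varepsilon\to\bar X\in\mathcal E$, with state $\bar x$, and that $X^i_\varepsilon\to X^i\in\mathcal E$ for each $i$. Suppose that $\bar X$ has no conjugate field.

Let $\Lambda=\{i:X^i=\bar X\}$. By Corollary 3.3(a), the extremals $X^i_\varepsilon$ with $i\in\Lambda$ eventually coincide. Denote their common value by $\tilde X_\varepsilon$, and put

$$
\theta_\varepsilon=\sum_{i\in\Lambda}\theta^i_\varepsilon,\qquad M_\varepsilon=\varepsilon\theta_\varepsilon+1-\theta_\varepsilon\ge\varepsilon .
$$

Dividing (14) by $M_\varepsilon$ gives

$$
\frac{\varepsilon\theta_\varepsilon}{M_\varepsilon}\,\frac{q_\varepsilon(t_0)-\tilde q_\varepsilon(t_0)}{\varepsilon}
+\sum_{i\notin\Lambda}\frac{\theta^i_\varepsilon}{M_\varepsilon}\big(q_\varepsilon(t_0)-q^i_\varepsilon(t_0)\big)+o(1)\in N_Z(z_\varepsilon).
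$$

The coefficients $\varepsilon\theta_\varepsilon/M_\varepsilon$ and $\theta_\varepsilon^i/M_\varepsilon$, $i\notin\Lambda$, are nonnegative and have sum $1$. Along a subsequence, they converge to numbers $\lambda$ and $r_i$.

If $\Lambda$ is empty, the first term is absent, and we take $\lambda=0$ and the zero field. Otherwise, Corollary 3.3(b) shows that the first quotient converges, along a subsequence, to the component $\eta_0$ of a member of $\mathcal J(1)$. Multiplying that field by $\lambda$ gives a member of $\mathcal J(\lambda)$. Since $N_Z$ has a closed graph, (15) follows. ∎

The next result shows that the rule is exact when its multiplier is unique. Define the leader's reduced cost by

$$
\Phi(z)=\min\{J_1(z,u):u\text{ solves }P_2(z)\}.
$$

**Corollary 4.3.** *Assume* (A1)–(A5). *Let $\mathcal E=\{\bar X\}$, where $\bar X$ is regular and has no conjugate field.*

(a) *If $(\bar z,\bar u)$ is locally optimal, then some member of $\mathcal J(1)$ has $\eta_0\in N_Z(\bar z)$.*

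(b) *Whether or not $\bar z$ is optimal, $\Phi$ is Lipschitz near $\bar z$. If all members of $\mathcal J(1)$ have the same $\eta_0$, then $\Phi$ is strictly differentiable at $\bar z$ and $\nabla\Phi(\bar z)=-\eta_0$.*

*Proof.* Part (a) is Theorem 4.2 with $l=0$.

For (b), put $\Phi_\varepsilon=(V_\varepsilon-V)/\varepsilon$. If $u_\varepsilon$ attains $V_\varepsilon(z)$, then $J_1(z,u_\varepsilon)\le\Phi_\varepsilon(z)\le\Phi(z)$. By Proposition 2.1(b), $\Phi_\varepsilon\to\Phi$ pointwise near $\bar z$.

By (3), for a.e. $z$ near $\bar z$,

$$
\nabla\Phi_\varepsilon(z)=-\big(q(t_0)-\tilde q(t_0)\big)/\varepsilon
$$

for some $X\in\mathcal E(z,\varepsilon)$ and $\tilde X\in\mathcal E(z,0)$. Both extremals tend to $\bar X$ as $(z,\varepsilon)\to(\bar z,0)$. By Corollary 3.3(b), these gradients stay bounded, so $\Phi$ is Lipschitz near $\bar z$.

If $\eta_0$ is unique, the gradients tend to $-\eta_0$. For each $\delta>0$, there is then a ball about $\bar z$ on which $\Phi_\varepsilon(z)+\eta_0\cdot z$ is $\delta$-Lipschitz for all small $\varepsilon$. Letting $\varepsilon\downarrow0$ proves strict differentiability. ∎

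*Remark 4.1.* The terms $\bar q(t_0)-q^i(t_0)$ correspond to those of [19, Thm. 4.4], but (15) forbids the trivial choice $X^i=\bar X$. No regularity is needed along competing trajectories other than $\bar x$. Alternative (a) of Theorem 4.2 is a degeneracy of the follower's problem, and in that case the theorem makes no further assertion about the leader.

*Remark 4.2.* In place of (A5), the statement in [19] asks only that $q(t_0)=0$ for the extremals of index $0$. This does not ensure that $\mathcal E$ is nonempty. Take $\dot x=u$ in $\mathbb R^2$, with $|u|\le1$, $x(0)=0$, $x(1)=(1,0)$ and $G=x_2$. Then $q\equiv0$ for every such extremal. An extremal of index $1$ would need both $p_2\equiv0$ and $\dot p_2=1$.

## 5. Extensions and an example

A participation constraint $V(z)\le L$, as in [19, §5], is included by replacing $Z$ with the closed set $\{z\in Z:V(z)\le L\}$. Regularity can also be weakened in two ways.

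**Theorem 5.1.** *Theorems 3.1 and 4.2 and their corollaries remain true under either of the following changes.*

(a) *When $m=k=1$, condition* (R3) *is replaced by*

$$
R(t)+|\sigma^{[2]}(t,\bar X(t))|>0\quad\text{at every multiple zero of }\bar\sigma.\tag{16}
$$

(b) *The functions $f,g$ are $C^2$ near $\bar x(t_1)$, and $[t_0,t_1]$ is divided into finitely many closed intervals, each of one of two kinds.*

- *On an interval of the first kind,* (R1)–(R3) *or their variant* (a) *hold, with $h,\sigma,m,k$ depending on the interval.*
- *On an interval of the second kind, $\nabla H$ exists and is Lipschitz in $X$ near the graph of $\bar X$, uniformly in $t$. A Jacobi field there is a solution of $\dot W\in\Pi\,\partial^c(\nabla H)(t,\bar X)W$.*

*A Jacobi field on $[t_0,t_1]$ is then a family of fields on these intervals with matching end values. The distance $D_\nu$ is the sum of the distances on the intervals, with no control term on those of the second kind.*

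*Proof.* (a) The only new case is a multiple zero $\tau$ at which $|\sigma^{[2]}|>|R|$. After changing the sign of $\sigma$ if necessary, there are $\mu>0$ and an interval $I$ about $\tau$ on which, for large $\nu$,

$$
\ddot\beta=\sigma^{[2]}+\{\sigma^{[1]},\sigma\}\omega\ge\mu .
$$

The same bound holds for $\tilde\beta$ and $\bar\sigma$. Such zeros are isolated, so Lemma 3.2 and Steps 1–3 are unaffected. For Step 4, it suffices to prove $\|\omega-\tilde\omega\|_{L^1(I)}=O(\rho)$, because $y_\nu$ then converges strongly on $I$ in (12).

The sets $E=\{t\in I:\beta<0\}$ and $\tilde E=\{t\in I:\tilde\beta<0\}$ are intervals, possibly empty, that shrink to $\tau$. On $I$,

$$
\dot w_0=\omega-\tilde\omega=2(1_{\tilde E}-1_E).
$$

Thus $w_0$ is constant on each side of the convex hull of $E\cup\tilde E$. Both constants are $O(\rho)$, because $\|w_0\|_{L^2}+|w_0(t_1)|=O(\rho)$ and $w_0(t_0)=0$. Hence $|E|-|\tilde E|=O(\rho)$. This proves the claim if one interval contains the other, or if $L:=\min(|E|,|\tilde E|)\le\rho$.

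In the remaining case, we may assume by symmetry that the endpoints $e_0<e_1$ of $E$ and $\tilde e_0<\tilde e_1$ of $\tilde E$ satisfy $\delta:=\tilde e_0-e_0>0$ and $e_1<\tilde e_1$. Then

$$
\|\omega-\tilde\omega\|_{L^1(I)}\le4\delta+O(\rho).
$$

By (10), $X-\tilde X$ is $O(\delta+\rho)$ on $I$, and is $O(\rho)$ at $e_0$ and $\tilde e_1$.

For $0\le\theta\le L$, put $\gamma(\theta)=\tilde\beta(\tilde e_0+\theta)-\beta(e_0+\theta)$. Both controls equal $-1$ at these times, so

$$
\gamma(0)\ge0,\qquad\dot\gamma(0)\ge\mu\delta-C\rho,\qquad|\ddot\gamma|\le C(\delta+\rho).
$$

We also have $\dot\beta(e_1)\le CL$. If $\beta(e_0)=0$, this follows from Rolle's theorem. Otherwise $e_0=t_0$, the function $\tilde\beta$ vanishes at both ends of $\tilde E$, and

$$
\dot\beta(e_1)\le\dot\beta(\tilde e_1)\le\dot{\tilde\beta}(\tilde e_1)+C\rho\le C'L.
$$

Since $\beta$ is convex and $\beta(e_1)=0$,

$$
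\gamma(L)\le-\beta(e_0+L)\le\dot\beta(e_1)(|E|-L)\le CL\rho .
$$

Taylor's formula now gives $\mu\delta\le C\rho+CL(\delta+\rho)$. Since $L\to0$, we conclude that $\delta=O(\rho)$.

(b) The proof of Theorem 3.1 uses neither optimality nor boundary conditions, so it applies on each interval of the first kind.

On an interval of the second kind, Gronwall's lemma shows that the quotients $(X_\nu-\tilde X_\nu)/\rho_\nu$ are uniformly bounded and uniformly Lipschitz. Their cluster points solve the stated inclusion. This follows from the mean value theorem [5, Prop. 2.6.5], since the generalized Jacobian is upper semicontinuous and has convex values.

The limiting end values match at the division points. If the limit vanishes on every interval, then every summand of $D_\nu$ is $o(\rho_\nu)$. The remaining proofs are unchanged. ∎

*Remark 5.1.* Suppose that the data are smooth and affine in a scalar $u\in[-1,1]$, and that $C_1=\mathbb R^d$. Then (16) is the only regularity condition to check, and its nonstrict form always holds.

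To see this, suppose that the left side of (16) is negative at a multiple zero. Near that time, the function $e=\frac12\dot{\bar\sigma}^2-\sigma^{[2]}\bar\sigma-R|\bar\sigma|$ satisfies $e\ge\mu|\bar\sigma|$ and $|\dot e|\le C|\bar\sigma|$. By Gronwall's lemma, it vanishes there. We obtain a singular arc with $|\bar\omega|<1$ and $R<0$, which contradicts Kelley's necessary condition $R\ge0$ [12].

For the following class, all hypotheses can be checked in advance, whatever the switching structure.

**Corollary 5.2.** *Let $C_1=\mathbb R^d$ and $U=[-1,1]^m$. Let the data be smooth, with*

$$
\phi=\phi_0(t,z)+M(t,z)x+L(t,z)u,
$$

$$
G=G_0(t,x,z)+G_1(t,z)\cdot u,\qquad F=F_0(t,x,z)+F_1(t,z)\cdot u.
$$

*Suppose that $L$ is injective and that $\nabla_x^2G_0$ and $\nabla^2g$ are positive definite everywhere. Then at every locally optimal strategy, some member of $\mathcal J(1)$ has $\eta_0\in N_Z(\bar z)$.*

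*Proof.* By strict convexity and the injectivity of $L$, the set $\mathcal E$ has one member. It is regular of order $1$, because $\sigma=L^\top p-G_1-\varepsilon F_1$ and $R=L^\top\nabla_x^2G_0L$.

Take a field in $\mathcal J(0)$. Let $\hat\xi$ be the $x$-component of $\hat W$, and put $\xi=\hat\xi+Ly$. Since $\xi_0$, $\zeta$ and $\lambda$ vanish,

$$
\langle v,s\rangle=\pi_1\cdot\xi_1-\int\xi\cdot\nabla_x^2G_0\,\xi\,dt .
$$

For integrable $v$, this identity follows by differentiating $\pi\cdot\xi$ in (5). It extends to all $v$ by density.

Now $\pi_1=-\nabla^2g\,\xi_1$, so (J4) gives $\xi=0$ and $\xi_1=0$. Then $|y|\le C|\hat\xi|$, and Gronwall's lemma in (8) gives $\hat\xi=0$ and $y=0$. It follows that $c_0=0$. Thus $v=0$ and $W_1=0$, so $W_0=0$. There is no conjugate field, and Corollary 4.3 applies. ∎

*Example.* Fuller's problem is to minimize $\frac12\int_0^\infty x^2dt$ subject to $|\ddot x|\le1$, $x(0)=1$ and $\dot x(0)=0$. Let $x_*$ be its solution and $\kappa>0$ its value. We use two known facts [24]. The solution and its adjoint arc vanish from a finite time $t_*$ on. The zeros of the switching function in $[0,t_*)$ are simple and form a sequence $0<\tau_1<\tau_2<\cdots$ tending to $t_*$.

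Fix $T>t_*$ and $\gamma>0$. The leader buys an actuator of strength $z\in Z=[1,\infty)$, and the follower operates it:

$$
\dot x_1=x_2,\qquad\dot x_2=zu,\qquad|u|\le1,\qquad x(0)=(1,0),\qquad C_1=\mathbb R^2,
$$

$$
J_2=\frac12\int_0^Tx_1^2\,dt+\frac12|x(T)|^2,\qquad J_1=\int_0^Tx_1\,dt+x_1(T)+\gamma z .
$$

After completing squares in $J_2+\varepsilon J_1$, a rescaling of Fuller's extremal satisfies the maximum principle for small $\varepsilon\ge0$. By convexity, it gives the unique solution:

$$
x_1(t)+\varepsilon=(1+\varepsilon)\,x_*\big(t\sqrt{z/(1+\varepsilon)}\big),\tag{17}
$$

$$
V_\varepsilon(z)=\kappa(1+\varepsilon)^{5/2}z^{-1/2}+\varepsilon\gamma z-\tfrac12(T+1)\varepsilon^2.\tag{18}
$$

The follower thus chatters until $t_z=t_*/\sqrt z$ and then rests.

The conditions of [19, Thm. 4.4] hold at every $z\in Z$ with $\lambda=0$, and at no $z$ with $\lambda>0$. Indeed, $u=0$ and $x_1=0$ on $[t_z,T]$. There the maximum condition forces the leader's adjoint arc to satisfy $p_2=0$, while the adjoint equation gives $\ddot p_2=-rx_1-\lambda=-\lambda$.

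In our setting,

$$
\sigma=zp_2,\qquad\sigma^{[1]}=-zp_1,\qquad\sigma^{[2]}=-z(x_1+\varepsilon).
$$

The extremal is therefore regular of order $2$, with $R=z^2$.

Let $(W_0,v)$ be a member of $\mathcal J(0)$ or the difference of two members of $\mathcal J(1)$. It satisfies (J1)–(J3), which are linear here. By (J3), $s=0$ on $[t_z,T]$. Since $s\in H^2$, it is the $H^2$ limit of functions $\chi s$ with cutoffs $\chi\ge0$ supported in $[0,t_z)$. By (J1) and (J2), $\langle v,s\rangle\ge0$.

On the other hand, (8) and (13) give $\ddot s=z^2y$, $s(T)=-z^2c_0$ and $\dot s(T)=-z^2c_1$. By (6),

$$
\langle v,s\rangle=-z^2\big(c_0^2+c_1^2+\|y\|_{L^2}^2\big).
$$

Hence $v=0$, and then $W_0=0$. So there is no conjugate field, and $\mathcal J(1)$ has at most one member.

By Corollary 3.3(b), that member exists and is the limit of the difference quotients in $\varepsilon$ of the family (17). From (3) and (18),

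$$
\eta_0=\tfrac54\kappa z^{-3/2}-\gamma .
$$

The condition $\eta_0\in N_Z(z)$ holds only at

$$
\bar z=\max\Big\{1,\Big(\frac{5\kappa}{4\gamma}\Big)^{2/3}\Big\}.
$$

This is the optimal choice, since $\Phi(z)=\frac52\kappa z^{-1/2}+\gamma z$.

Finally, the switching times in (17) are $\tau_i\sqrt{(1+\varepsilon)/z}$. The multiplier $v$ therefore has an atom of absolute mass $\tau_i/\sqrt z$ at the $i$th switching time. These masses tend to $t_z>0$, so the unique multiplier is not a finite measure. Thus $H^{-k}$ cannot be replaced by the space of measures in Theorem 4.2.

## References

[1] A. Agrachev and I. Beschastnyi, *Jacobi fields in optimal control II: One-dimensional variations*, arXiv:1811.09217.

[2] A. A. Agrachev and Yu. L. Sachkov, *Control Theory from the Geometric Viewpoint*, Springer, Berlin, 2004.

[3] M. S. Aronna, J. F. Bonnans, A. V. Dmitruk, and P. A. Lotito, *Quadratic order conditions for bang-singular extremals*, arXiv:1107.0161.

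[4] K. Bai, W. Yao, J. J. Ye, and J. Zhang, *Directional first order approach for a class of bilevel programs*, arXiv:2602.22573.

[5] F. H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley-Interscience, New York, 1983.

[6] F. H. Clarke and P. D. Loewen, *The value function in optimal control: Sensitivity, controllability, and time-optimality*, SIAM J. Control Optim., 24 (1986), pp. 243–263.

[7] C. Clason, A. Domínguez Corella, and J. Jauhiainen, *Observability as a constraint qualification for a nonsmooth bilevel PDE-constrained problem*, arXiv:2610.21377.

[8] U. Felgenhauer, *On stability of bang-bang type controls*, SIAM J. Control Optim., 41 (2003), pp. 1843–1867.

[9] U. Felgenhauer, *Stability analysis of variational inequalities for bang-singular-bang controls*, Control Cybernet., 42 (2013), pp. 557–592.

[10] B. S. Goh, *Necessary conditions for singular extremals involving multiple control variables*, SIAM J. Control, 4 (1966), pp. 716–731.

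[11] F. Harder and G. Wachsmuth, *M-stationarity for a class of MPCCs in Lebesgue spaces*, arXiv:2110.11693.

[12] H. J. Kelley, R. E. Kopp, and H. G. Moyer, *Singular extremals*, in Topics in Optimization, G. Leitmann, ed., Academic Press, New York, 1967, pp. 63–101.

[13] P. Mehlitz and G. Wachsmuth, *Bilevel optimal control: Existence results and stationarity conditions*, arXiv:1906.08026.

[14] J. A. Mirrlees, *The theory of moral hazard and unobservable behaviour: Part I*, Rev. Econom. Stud., 66 (1999), pp. 3–21.

[15] L. Poggiolini and G. Stefani, *Structural stability for bang-singular-bang extremals in the minimum time problem*, arXiv:1305.2773.

[16] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer, Berlin, 1998.

[17] R. Vinter, *Optimal Control*, Birkhäuser, Boston, 2000.

[18] Z. Yang, R. Jiang, and M.-C. Yue, *Clarke stationarity for optimistic and pessimistic bilevel optimization with nonunique lower solutions*, arXiv:2612.13051.

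[19] J. J. Ye, *Necessary conditions for bilevel dynamic optimization problems*, SIAM J. Control Optim., 33 (1995), pp. 1208–1223.

[20] J. J. Ye, *Optimal strategies for bilevel dynamic problems*, SIAM J. Control Optim., 35 (1997), pp. 512–531.

[21] J. J. Ye and D. L. Zhu, *Optimality conditions for bilevel programming problems*, Optimization, 33 (1995), pp. 9–27.

[22] J. J. Ye and D. L. Zhu, *New necessary optimality conditions for bilevel programs by combining the MPEC and value function approaches*, SIAM J. Optim., 20 (2010), pp. 1885–1905.

[23] J. Yu and L. S. Wang, *Inverse optimal control with convex features and box constraints*, arXiv:2610.00033.

[24] M. I. Zelikin and V. F. Borisov, *Theory of Chattering Control*, Birkhäuser, Boston, 1994.
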